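# How Hitting Times Govern Convergence and Generalization in Decentralized Training: Matching Bounds on Every Graph at Every Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) analyzed decentralized gradient descent for two-layer ReLU convolutional networks on heterogeneous signal–noise data. They bounded each client's test error from above during an early window. At one fitted iterate, they gave conditions for small and for constant test error that are polynomially far apart. We determine the test-error exponent of every client up to universal constants, on every communication graph and at every round. The result needs no spectral gap, no lower bound on the initialization scale and no limit on the training time, and it allows any number of local steps per round.

The exponent is an explicit function of the hitting times of the random walk driven by the mixing matrix. Before fitting, it reduces to the ratio $S_k^2/Q_k$ of Li et al., so their early bound is tight. Later, that ratio can be too small by a factor of order $K$, the number of clients, or too large by a factor of order $K/\log^2K$. We also prove two-sided last-iterate bounds on the loss of every training sample. They reduce the known fitting time by a factor of $K$, to the optimal order in $K$.

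## 1 Introduction

In decentralized learning, each client alternates between gradient steps on its own data and averaging with its neighbors. When the models are overparameterized, averaging spreads both predictive features and memorized noise. A client generalizes if the features that reach it outweigh the noise that comes with them.

Li et al. (2026) made this precise for two-layer ReLU CNNs. Let $\Lambda_0=\bar n\mu^4/(\sigma_p^4d)$ be the statistical strength of one local dataset, and let $\chi_k$ count the clients that share the signal of client $k$. They proved two generalization theorems.

- **Early training.** While all training logits are bounded, the test error is at most $\exp(-c\Lambda_0S_k^2/Q_k)$ under initialization and signal-strength conditions. Here $S_k$ and $Q_k$ are computed from powers of the mixing matrix.
- **A fitted iterate.** At some iterate with small average training loss, the test error is bounded below if $\Lambda_0\chi_k\le c$. It is small if $\Lambda_0\chi_k^2/K$ exceeds a quantity that is at least the total sample size $n$, provided the step size is small relative to the spectral gap.

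These results leave a wide range of signal strengths undecided. They also do not describe how the graph acts on a model that has fitted its data before the network has mixed. We therefore ask:

*Which function of the graph and of the client placement determines a client's test error throughout training?*

Our contributions are as follows.

1. **Feature learning at every round.** The weight that client $k$ gives to a sample of client $q$ is, up to universal constants, an explicit quantity $\Pi_{kq}(T)$ defined by the time a random walk from $k$ takes to reach $q$ (Lemma 4.3).

2. **Matching generalization bounds and faster convergence.** The test error lies between $ce^{-C\Lambda_k(T)}$ and $2e^{-c\Lambda_k(T)}$ for all $T\ge1$, where $\Lambda_k(T)$ is computed from $\Pi$ (Theorem 4.4). This contains both theorems above and closes the gap in the second. The training loss of a client is governed by the expected number of returns of the walk to that client (Theorem 4.6).

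3. **Separations.** On a clique with one pendant client, $S_k^2/Q_k$ mispredicts the exponent in either direction once that client has fitted its data. On a ring, a fitted client can generalize well and later lose this ability permanently (Section 5).

## 2 Related Work

**Decentralized optimization and communication topology.** Convergence rates for decentralized gradient methods are usually expressed through a mixing rate or spectral gap (Nedić & Ozdaglar, 2009; Koloskova et al., 2020). Vogels et al. (2022) introduced an effective number of neighbors, and Takezawa et al. (2026) also refine the dependence on topology. Like $S_k^2/Q_k$, the effective number of neighbors describes a linear averaging process. Our quantity $\Pi$ also accounts for the way a source's gradients shrink as it fits its data.

**Generalization theory of decentralized learning.** Stability arguments give upper bounds on the generalization gap (Zhu et al., 2022; Le Bars et al., 2024). Taheri & Thrampoulidis (2023) study separable data. Xu et al. (2026) study stationary client-level risk under local quadratic models. These works do not treat the classification error of the network considered here.

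**Feature learning in neural networks.** The signal–noise decomposition is due to Cao et al. (2022). Kou et al. (2023a) found the threshold $n\mu^4\asymp\sigma_p^4d$ for a single ReLU CNN, and we use their idea that initially active filters stay active. Kou et al. (2023b) control centralized training on nearly orthogonal data for unbounded time. Huang et al. (2024) and Bao et al. (2024) analyze federated training.

The closest work is Li et al. (2026, Theorems 4.4, 4.7 and 4.8 in the arXiv numbering). We take from it the model, the decentralized coefficient recursion, and the method of bounding the error from below through the odd part of the network. The first-entrance decomposition of a Markov chain is classical (Feller, 1968). Our main new step is to use it to compare the nonlinear training dynamics, from both sides, with the logarithm of the walk's Green function.

## 3 Preliminaries

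**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$, and $[n]=\{1,\dots,n\}$.

**Data and model.** There are $K$ clients with signals $\boldsymbol\mu_k\in\mathbb R^d$ of common norm $\mu>0$. We assume
$$c_{kq}:=\langle\boldsymbol\mu_k,\boldsymbol\mu_q\rangle/\mu^2\ge0,\qquad\text{and set}\qquad\chi_k=\sum_qc_{kq}.$$
Li et al. consider the case $c_{kq}\in\{0,1\}$. Let $\mathbf H$ be an orthogonal projector of rank at least $d/2$ that annihilates all signals. A sample from $\mathcal D_k$ has a uniform label $y\in\{\pm1\}$ and input $\mathbf x=[y\boldsymbol\mu_k,\boldsymbol\xi]$, where $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\mathbf H)$ is independent of $y$.

With $\sigma(z)=\max\{z,0\}$, the network is
$$f(\mathbf W,\mathbf x)=F_{\mathbf W}(\mathbf x^{(1)})+F_{\mathbf W}(\mathbf x^{(2)}),\qquad F_{\mathbf W}(\mathbf z)=\frac1m\sum_{j=\pm1}\sum_{r=1}^mj\,\sigma(\langle\mathbf w_{j,r},\mathbf z\rangle).$$
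All clients start from the same independent filters $\mathbf w^{(0)}_{j,r}\sim\mathcal N(0,\sigma_0^2\mathbf I)$. We fix any value $\sigma'(0)\in[0,1]$.

**Objectives.** Each client holds $\bar n$ independent samples, and $n=K\bar n$. We index all samples by $a\in[n]$ and write $q(a)$ for the owner of sample $a$. With $\ell(z)=\log(1+e^{-z})$, the local loss and the test error are
$$L_{\mathcal S_k}(\mathbf W)=\frac1{\bar n}\sum_{a:\,q(a)=k}\ell\big(y_af(\mathbf W,\mathbf x_a)\big),\qquad\mathcal R_k(\mathbf W)=\mathbb P_{\mathcal D_k}\{yf(\mathbf W,\mathbf x)\le0\}.$$

**Communication and updates.**

**Assumption 3.1 (Mixing matrix).** *The matrix $\mathbf M\in\mathbb R^{K\times K}$ is symmetric, stochastic and positive semidefinite.*

We write $\lambda_2$ for its second largest eigenvalue and allow $\lambda_2=1$. Fix a period $P\ge1$. Let $\mathbf M_t=\mathbf M$ if $P$ divides $t$, and $\mathbf M_t=\mathbf I$ otherwise. The update is
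$$\mathbf W_k^{(t+1)}=\sum_l(\mathbf M_t)_{kl}\mathbf W_l^{(t)}-\eta\nabla L_{\mathcal S_k}(\mathbf W_k^{(t)}).\tag{1}$$
Round $T$ consists of the steps $(T-1)P\le t<TP$. For any sequence we write $x[T]=x^{(TP)}$. When $P=1$, (1) is decentralized gradient descent and rounds are iterations.

## 4 Main Results

Define
$$h=\frac{\eta\sigma_p^2d}{\bar nm},\qquad\theta=hP,\qquad\Lambda_0=\frac{\bar n\mu^4}{\sigma_p^4d},\qquad\nu=\frac{\sigma_0^2\sigma_p^2d^2}{\bar nm}.$$
Thus $h$ and $\theta$ are the normalized learning rates per step and per round, and $\nu$ is the normalized initialization variance.

**Assumption 4.1.** *Fix $\delta\in(0,1)$ and let $L=\log(2mn/\delta)$. For a sufficiently large universal constant $C_0$:*

- $d\ge C_0\max\{n^2L,\ \bar n\max_k\chi_k\,\mu^2/\sigma_p^2\}$;
- $\bar n,m\ge C_0\log(2n/\delta)$;
- $0<h\le1$ *and* $0<\sigma_0\le1/(C_0\sigma_p\sqrt{dL})$.

The conditions of Li et al. imply these. Our step size does not depend on the graph, and no condition involves the training horizon. All results below hold on a single event $\mathcal E$ of probability at least $1-\delta$, which does not depend on $\mathbf M$, $P$ or $\eta$.

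### 4.1 Coefficient dynamics

Let $z_a^{(t)}=y_af(\mathbf W^{(t)}_{q(a)},\mathbf x_a)$ be the margin of sample $a$ at its owner, and let $g_a^{(t)}=1/(1+e^{z_a^{(t)}})$. The following is the decomposition of Li et al., written sample by sample.

**Lemma 4.2 (Signal–noise decomposition).** *For a sample $a$ with owner $q$, consider the recursion in $\mathbb R^K$*
$$\mathbf x^{(0)}=0,\qquad\mathbf x^{(t+1)}=\mathbf M_t\mathbf x^{(t)}+\iota^{(t)}\mathbf e_q.$$
*Let $(\Psi_{k,a}^{(t)})_k$, $(\gamma^{(t)}_{k,j,r,a})_k$ and $(\rho^{(t)}_{k,j,r,a})_k$ be its solutions when $\iota^{(t)}$ equals, respectively,*
$$hg_a^{(t)},\qquad hg_a^{(t)}\sigma'(\langle\mathbf w^{(t)}_{q,j,r},y_a\boldsymbol\mu_q\rangle),\qquad hg_a^{(t)}\sigma'(\langle\mathbf w^{(t)}_{q,j,r},\boldsymbol\xi_a\rangle).$$
*Then $\gamma^{(t)}_{k,j,r,a}$ and $\rho^{(t)}_{k,j,r,a}$ lie in $[0,\Psi^{(t)}_{k,a}]$, and*
$$\mathbf w^{(t)}_{k,j,r}=\mathbf w^{(0)}_{j,r}+\frac j{\sigma_p^2d}\sum_a\Big(\gamma^{(t)}_{k,j,r,a}\boldsymbol\mu_{q(a)}+\rho^{(t)}_{k,j,r,a}y_a\boldsymbol\xi_a\Big).\tag{2}$$

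### 4.2 Feature learning and risk at every round

Let $(X_s)_{s\ge0}$ be the Markov chain with transition matrix $\mathbf M$, and let $\mathbb E_k$ denote expectation given $X_0=k$. Put
$$\tau_q=\min\{s\ge0:X_s=q\},\qquad\mathbf A_T=\sum_{s=0}^{T-1}\mathbf M^s,\qquad G_q(T)=[\mathbf A_T]_{qq}.$$
Every quantity indexed by a round is defined to be zero for $T\le0$, including $T=-\infty$. Our central quantities are
$$\omega_q(T)=\log\big(1+\theta G_q(T)\big),\qquad\Pi_{kq}(T)=\mathbb E_k\,\omega_q(T-\tau_q).\tag{3}$$
The entry $[\mathbf A_T]_{kq}$ counts all expected visits to $q$. In contrast, $\Pi_{kq}$ depends only logarithmically on the visits that follow the first one.

**Lemma 4.3 (Signal and noise scales).** *Under Assumptions 3.1 and 4.1, on $\mathcal E$, for all $k$, $a$ and $T\ge1$,*
$$\tfrac1{100}\,\Pi_{k,q(a)}(T)\le\Psi_{k,a}[T]\le20\,\Pi_{k,q(a)}(T).$$
*Moreover, if $\langle\mathbf w^{(0)}_{y_a,r},\boldsymbol\xi_a\rangle>0$, then $\rho^{(t)}_{k,y_a,r,a}=\Psi^{(t)}_{k,a}$ for all $k$ and $t$.*

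Define
$$\widehat S_k(T)=\sum_qc_{kq}\Pi_{kq}(T),\qquad\widehat Q_k(T)=\sum_q\Pi_{kq}(T)^2,\qquad\Lambda_k(T)=\Lambda_0\,\frac{\widehat S_k(T)^2}{\widehat Q_k(T)+\nu}.$$

**Theorem 4.4 (Generalization at every round).** *Under Assumptions 3.1 and 4.1, with probability at least $1-\delta$, simultaneously for all clients $k$ and all $T\ge1$,*
$$c\,e^{-C\Lambda_k(T)}\ \le\ \mathcal R_k(\mathbf W_k[T])\ \le\ 2\,e^{-c\Lambda_k(T)}.$$

Thus, along any sequence of admissible problems, the test error tends to zero if and only if $\Lambda_k(T)\to\infty$. Cauchy–Schwarz gives $\Lambda_k(T)\le\Lambda_0\chi_k$, so the constant-error result of Li et al. is a special case.

The next proposition relates $\Lambda_k$ to their quantities
$$S_k(T)=\sum_qc_{kq}[\mathbf A_T]_{kq},\qquad Q_k(T)=\sum_q[\mathbf A_T]_{kq}^2.$$

**Proposition 4.5 (Three regimes).**

(a) *Before fitting. If $\theta\max_qG_q(T)\le1$, then*
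$$\Lambda_k(T)\asymp\Lambda_0\frac{S_k(T)^2}{Q_k(T)+\nu/\theta^2}.$$

(b) *After mixing. If $T(1-\lambda_2)\ge2K$, then*
$$\Lambda_k(T)\asymp\Lambda_0\frac{\chi_k^2}{K+\nu/\log^2(1+\theta T/K)}.$$

(c) *Equal return counts. If $G_q(T)$ does not depend on $q$, as holds for vertex-transitive $\mathbf M$, then*
$$\frac{S_k(T)^2}{4Q_k(T)}\le\frac{\widehat S_k(T)^2}{\widehat Q_k(T)}\le\frac{S_k(2T)^2}{Q_k(T)}.$$

For $P=1$, the early theorem of Li et al. assumes $hT\le c$ and $m\nu\le h^2Q_k(T)$. Part (a) recovers it, adds a matching lower bound, and tolerates an initialization variance $m$ times larger.

### 4.3 Fitting and risk at fitted iterates

Let $\alpha=800n\sqrt{L/d}$ and $\alpha_k'=20\bar n\chi_k\mu^2/(\sigma_p^2d)$. Both are at most $10^{-3}$ under Assumption 4.1.

**Theorem 4.6 (Training convergence).** *Under Assumptions 3.1 and 4.1, on $\mathcal E$, every sample $a$ of client $k$ satisfies, for all $T\ge1$,*
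$$\frac c{(1+\theta G_k(T))^{1+\alpha+\alpha_k'}}\ \le\ \ell(z_a[T])\ \le\ \frac{C\,(1+\omega_k(T))}{(1+\theta G_k(T))^{1-\alpha}}.$$
*In particular, let $\epsilon\in(0,1)$ satisfy $\alpha\log(2/\epsilon)\le1$. Then every training loss is at most $\epsilon$ at every round with*
$$TP\ \ge\ \frac{CK\log(2/\epsilon)}{h\epsilon}.$$

Li et al. obtain average loss $\epsilon$ at some iterate among the first $\widetilde O(K^2/(h\epsilon))$. Their dimension condition implies our condition on $\epsilon$.

Linear dependence on $K$ is optimal. Indeed, $G_k(T)\le T/K+1/(1-\lambda_2)$. So when $\theta\le1-\lambda_2$, the loss is at least $c(2+hTP/K)^{-(1+\alpha+\alpha'_k)}$.

Combining Theorem 4.4 with Proposition 4.5(b) gives the threshold for fitted, well-mixed models.

**Corollary 4.7 (Sharp threshold).** *Suppose also that $\lambda_2<1$ and $\sigma_0\le\sqrt{nm}/(\sigma_pd)$, that is, $\nu\le K$. On $\mathcal E$, for all $k$ and all $T\ge\max\{2K/(1-\lambda_2),\,K/\theta\}$,*
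$$c\exp\Big(-C\frac{\Lambda_0\chi_k^2}K\Big)\le\mathcal R_k(\mathbf W_k[T])\le2\exp\Big(-c\frac{\Lambda_0\chi_k^2}K\Big).$$
*For any larger admissible $\sigma_0$, the same bounds hold for all sufficiently large $T$.*

The table compares the results for $P=1$, allowing each its best initialization scale.

| | Li et al. (2026) | This paper |
|---|---|---|
| Small error after mixing | $\Lambda_0\chi_k^2/K=\widetilde\Omega(n)$ | $\Lambda_0\chi_k^2/K\ge C$ |
| Constant error after mixing | $\Lambda_0\chi_k^2/K\le c\chi_k/K$ | $\Lambda_0\chi_k^2/K=O(1)$ |
| Steps to loss $\epsilon$ | $\widetilde O(K^2/(h\epsilon))$ | $\widetilde O(K/(h\epsilon))$ |
| Loss guarantee | average, at some iterate | every sample, all later iterates |

The improvement also holds at their initialization scale. In our notation their sufficient condition is $\Lambda_0\chi_k^2=\widetilde\Omega(K+m\nu)$, and they require $m\nu=\widetilde\Omega(Kn)$. Their fitted iterate satisfies $T(1-\lambda_2)\ge4K$ and $hT\ge cK$. At that iterate, Proposition 4.5(b) shows that $\Lambda_0\chi_k^2\ge C(K+\nu)$ suffices.

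### 4.4 Periodic local updates

The period enters $\Lambda_k(T)$ only through $\theta=hP$, and $\theta$ may be arbitrarily large. Suppose that $\mathbf M$ is vertex-transitive, all clients share one signal, and $\nu\le\log^2(1+\theta)$. Then $S_k(T)=T$ and $\widehat Q_k(T)\ge\omega_k(1)^2\ge\nu$. Proposition 4.5(c) gives
$$\Lambda_k(T)\asymp\Lambda_0T^2/Q_k(T)\qquad\text{for every }P.$$
Hence a run of $t=TP$ steps has the well-mixed exponent $\Lambda_0K$ if and only if $Q_k(t/P)=O(t^2/(P^2K))$.

On the lazy ring, Proposition 5.2 below turns this into the necessary and sufficient budget $P=O(t/K^2)$. The sufficient budget of Li et al. is $P=O(t/K^{5/2})$ in this case, and it applies only in the early window.

## 5 Examples

### 5.1 Visit counts do not determine the error after fitting

**Proposition 5.1.** *Let $\mathcal L$ be the Laplacian of a clique on $K-1$ clients with one pendant client $k$ attached, where $K$ is large. Take $\mathbf M=\mathbf I-h\mathcal L/K$, $P=1$, $T=\lceil K/h\rceil$ and $\nu\le K$. Then $\theta G_k(T)\asymp K$, and the following hold.*

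(i) *If all clients share one signal, then $S_k(T)^2/Q_k(T)\asymp1$ but $\Lambda_k(T)\asymp\Lambda_0K$.*

(ii) *If $\boldsymbol\mu_k$ is orthogonal to the other signals, then $S_k(T)^2/Q_k(T)\asymp1$ but $\Lambda_k(T)\asymp\Lambda_0\log^2K/K$.*

Any value of $\Lambda_0$ is compatible with Assumption 4.1 once $d$ is large. Taking $\Lambda_0=\sqrt K$ in (ii) gives constant test error although $\Lambda_0S_k^2/Q_k\to\infty$. So the early bound of Li et al. cannot be extended to all times. Taking $\Lambda_0=1/\sqrt K$ in (i) gives vanishing error although $\Lambda_0S_k^2/Q_k\to0$.

### 5.2 A window of generalization on the ring

**Proposition 5.2.** *Let $\mathbf M$ be the lazy ring, with self-weight $1/2$ and neighbor weights $1/4$. Suppose $k$ lies in an arc of $\chi$ consecutive clients with signal $\boldsymbol\mu_k$, and all other signals are orthogonal to it. If $\nu\le\log^2(1+\theta)$, then*
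$$\Lambda_k(T)\asymp\Lambda_0\cdot\begin{cases}\sqrt T,&1\le T\le\chi^2,\\ \chi^2/\sqrt T,&\chi^2\le T\le K^2,\\ \chi^2/K,&T\ge K^2.\end{cases}$$
*Moreover, $G_q(T)\ge c\sqrt T$ for all $q$.*

If $\theta\chi$ is large, all training losses are small from round $\chi^2$ on. A single run then attains both exponents $\Lambda_0\chi$ and $\Lambda_0\chi^2/K$ at fitted iterates. When $\Lambda_0\chi\gg1\gg\Lambda_0\chi^2/K$, the client generalizes near round $\chi^2$ and has constant error at all late rounds. Therefore no criterion in terms of $\Lambda_0$, $\chi_k$ and $K$ alone describes all fitted iterates.

## 6 Conclusion

In this model, the hitting-time weights (3) determine each client's test-error exponent throughout training, and return counts govern its training loss. We have not identified the leading constant in the exponent. The analysis retains the near-orthogonality condition $d\gtrsim n^2L$. For $P>1$ it covers one mixing step per round and describes the models at the ends of rounds.

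## A Proofs for Decentralized Gradient Descent

### A.1 Notation and the good event

Put
$$\kappa=10\sqrt{L/d},\qquad\varsigma=\frac{\mu^2}{\sigma_p^2d},\qquad\zeta_a=\frac{\|\boldsymbol\xi_a\|^2}{\sigma_p^2d},\qquad\beta=\sigma_0\sigma_p\sqrt{d/m}.$$
For large $C_0$,
$$n\kappa\le10^{-5},\qquad\bar n\chi_k\varsigma\le10^{-5}.\tag{4}$$
Write $F_0=F_{\mathbf W^{(0)}}$ and $\mathbf v^{(0)}=\frac1m\sum_{j,r}j\mathbf H\mathbf w^{(0)}_{j,r}$. Let $\mathcal V$ be the span of the training noise vectors. Define
$$\mathcal I_a=\{r:\langle\mathbf w^{(0)}_{y_a,r},\boldsymbol\xi_a\rangle>0\},\qquad\mathcal J_{k,j}=\{r:\langle\mathbf w^{(0)}_{j,r},j\boldsymbol\mu_k\rangle>0\}.$$

The norm $\|\cdot\|_{L^p}$ is taken over a fresh noise patch $\boldsymbol\xi$. ReLU is 1-Lipschitz, and a standard Gaussian has $L^p$ norm at most $\sqrt p$ for $p\ge2$. Minkowski's inequality therefore gives
$$\|F_{\mathbf W}(\boldsymbol\xi)-F_{\mathbf W'}(\boldsymbol\xi)\|_{L^p}\le\frac{\sigma_p\sqrt p}m\sum_{j,r}\|\mathbf H(\mathbf w_{j,r}-\mathbf w'_{j,r})\|.\tag{5}$$
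We also use Gaussian concentration: a $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\lambda u$ with probability at most $e^{-u^2/2}$ (Boucheron et al., 2013, Theorem 5.6).

**Lemma A.1 (The event $\mathcal E$).** *With probability at least $1-\delta$, the following hold for all indices.*

- (E1) $\zeta_a\in[1/4,2]$, *and* $|\langle\boldsymbol\xi_a,\boldsymbol\xi_b\rangle|\le\kappa\sigma_p^2d$ *for* $a\ne b$.
- (E2) $|\langle\mathbf w^{(0)}_{j,r},\boldsymbol\xi_a\rangle|\le1/4$ *and* $|\langle\mathbf w^{(0)}_{j,r},\boldsymbol\mu_k\rangle|\le1/4$.
- (E3) *Each client has at least $\bar n/3$ samples of each label. Also $|\mathcal I_a|\ge m/3$ and $|\mathcal J_{k,j}\cap\mathcal J_{q,j}|\ge m/8$.*
- (E4) $|F_0(\pm\boldsymbol\mu_k)|\le\beta$.
- (E5) $\|F_0(\boldsymbol\xi)\|_{L^p}\le C\sqrt p\,\beta$ *for all integers* $2\le p\le d$.
- (E6) $\sigma_p\|\mathrm{Proj}_{\mathcal V}\mathbf v^{(0)}\|\le\beta/2\le\sigma_p\,\mathrm{dist}(\mathbf v^{(0)},\mathcal V)$.

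*Proof.* For (E1), $d\zeta_a$ is chi-square with between $d/2$ and $d$ degrees of freedom, so each norm bound fails with probability at most $2e^{-cd}$. Given $\boldsymbol\xi_b$ with $\zeta_b\le2$, each inner-product bound fails with probability at most $2e^{-\kappa^2d/4}=2e^{-25L}$.

Given (E1), the variables in (E2) are centered Gaussians of variance at most $2/(C_0^2L)$.

The counts in (E3) are binomial, with success probabilities $1/2$, $1/2$ and at least $1/4$. The last bound uses $c_{kq}\ge0$. Hoeffding's inequality gives failure probabilities $e^{-c\bar n}$ and $e^{-cm}$.

For fixed $\mathbf z$, the variable $F_0(\mathbf z)$ is centered. It is $\sigma_0\|\mathbf z\|\sqrt{2/m}$-Lipschitz in $\mathbf W^{(0)}/\sigma_0$. So each bound in (E4) fails with probability at most $2e^{-1/(4\varsigma)}\le2e^{-\bar n}$.

The same concentration bound, with Jensen and Fubini, gives for $p\le d$
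$$\mathbb E\|F_0(\boldsymbol\xi)\|_{L^p}\le C\sigma_0\sqrt{p/m}\,(\mathbb E\|\boldsymbol\xi\|^p)^{1/p}\le C\sqrt p\,\beta.$$
By (5), $\|F_0(\boldsymbol\xi)\|_{L^p}$ is $\sigma_0\sigma_p\sqrt{2p/m}$-Lipschitz in $\mathbf W^{(0)}/\sigma_0$. Taking $u=\sqrt d$ shows that (E5) fails with probability at most $de^{-d/2}$.

Finally, $\mathbf v^{(0)}\sim\mathcal N(0,2\sigma_0^2\mathbf H/m)$ is independent of $\mathcal V$. The squares of the outer terms in (E6) are $2\beta^2/d$ times chi-square variables with at most $n$ and at least $d/4$ degrees of freedom, respectively. Except with probability $2e^{-cd}$, the first variable is at most $d/8$ and the second is at least $d/8$.

A union bound completes the proof when $C_0$ is large. ∎

From now on we work on $\mathcal E$. By (E1), (4) and Gershgorin's theorem, all real $x_a$ satisfy
$$\frac18\sum_ax_a^2\le\frac1{\sigma_p^2d}\Big\|\sum_ax_a\boldsymbol\xi_a\Big\|^2\le3\sum_ax_a^2.\tag{6}$$

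### A.2 Signal–noise decomposition

*Proof of Lemma 4.2.* Since $\eta/(\bar nm)=h/(\sigma_p^2d)$, the gradient step on filter $(j,r)$ of client $q$ is
$$\frac j{\sigma_p^2d}\sum_{a:\,q(a)=q}hg_a^{(t)}\Big[\sigma'(\langle\mathbf w^{(t)}_{q,j,r},y_a\boldsymbol\mu_q\rangle)\boldsymbol\mu_q+\sigma'(\langle\mathbf w^{(t)}_{q,j,r},\boldsymbol\xi_a\rangle)y_a\boldsymbol\xi_a\Big].$$
Mixing is linear and fixes the shared initialization, so (2) follows by induction. The coefficient bounds follow from $0\le\sigma'\le1$ and the nonnegativity of $\mathbf M_t$. ∎

We now suppress the time index and put $\Gamma_{k,j,r}=\varsigma\sum_bc_{k,q(b)}\gamma_{k,j,r,b}\ge0$. Taking inner products in (2) gives
$$\langle\mathbf w_{k,j,r}-\mathbf w^{(0)}_{j,r},\boldsymbol\mu_k\rangle=j\Gamma_{k,j,r},\tag{7}$$
$$\big|\langle\mathbf w_{k,j,r}-\mathbf w^{(0)}_{j,r},\boldsymbol\xi_a\rangle-jy_a\zeta_a\rho_{k,j,r,a}\big|\le\kappa\sum_b\Psi_{k,b}.\tag{8}$$

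For a sample $a$ with owner $q$, define vectors $U,V\in\mathbb R^K$ by
$$U_k=\frac{\zeta_a}m\sum_r\rho_{k,y_a,r,a},\qquad V_k=\frac\varsigma m\sum_r\sum_bc_{q,q(b)}\gamma_{k,y_a,r,b}.$$
At client $q$, the leading terms in (7) and (8) increase the preactivations of sample $a$ in branch $y_a$ and decrease them in branch $-y_a$. By (E2), the remaining terms change each branch by at most $1/4$ on the signal patch and by at most $1/4+\kappa\sum_b\Psi_{q,b}$ on the noise patch. Hence
$$|z_a-U_q-V_q|\le1+2\kappa\sum_b\Psi_{q,b},\qquad0\le V_q\le\bar n\chi_q\varsigma\max_b\Psi_{q,b}.\tag{9}$$

### A.3 Random-walk estimates

Let $\tau_q^+=\min\{s\ge1:X_s=q\}$ and $p_q(s)=[\mathbf M^s]_{qq}$. The eigenvalues of $\mathbf M$ lie in $[0,1]$, and the constant vector has eigenvalue $1$. So $p_q$ is nonincreasing and $p_q(s)\ge1/K$.

**Lemma A.2 (Propagation).** *Let $\mathbf x^{(0)}=0$ and $\mathbf x^{(t+1)}=\mathbf M_t\mathbf x^{(t)}+\boldsymbol\iota^{(t)}$, with nonnegative injections $\boldsymbol\iota^{(t)}\in\mathbb R^K$. Fix $q$ and $T\ge1$, and put $t_0=(T-1)P$ and $\tilde x=(\mathbf M\mathbf x[T-1])_q$. Define*
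$$x^\circ(t)=\tilde x+\sum_{s=t_0}^{t-1}\iota_q^{(s)},\qquad t_0\le t\le TP.$$

(a) *We have $x_q^{(t)}=x^\circ(t)$ for $t_0<t\le TP$, and $\tilde x\ge\mathbb E_qx_q[T-\tau_q^+]$.*

*If all injections are supported on $q$, then also:*

(b) *$\tilde x=\mathbb E_qx_q[T-\tau_q^+]$, and $x_k[T]=\mathbb E_kx_q[T-\tau_q]$ for all $k$.*

(c) *$x^\circ(t_0)\le x_q^{(t_0)}$.*

(d) *If $P=1$ and all injections are at most $h$, then $x_k[T-1]\le x_k[T]+h$ for all $k$.*

*Proof.* The first claim holds because only the first step of a round mixes. Let $I_l(T)$ be the total injection at $l$ during round $T$. Unrolling the recursion gives
$$x_k[T]=\mathbb E_k\sum_{s=0}^{T-1}I_{X_s}(T-s),\qquad\tilde x=\mathbb E_q\sum_{s=1}^{T-1}I_{X_s}(T-s).$$
Discard the terms before $\tau_q$ in the first sum and before $\tau_q^+$ in the second, and apply the strong Markov property. The discarded terms are nonnegative, and they vanish if $q$ is the only source. This proves (a) and (b).

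For a single source,
$$x_q[T-1]-\tilde x=\sum_{s=0}^{T-2}\big(p_q(s)-p_q(s+1)\big)I_q(T-1-s).$$
This is nonnegative, which proves (c). Under the hypotheses of (d) it is at most $h$, by telescoping. That proves (d) for $k=q$, and (b) extends it to all $k$. ∎

Applying (b) with total injection $1$ in each round gives
$$[\mathbf A_T]_{kq}=\mathbb E_kG_q(T-\tau_q),\qquad\mathbb E_qG_q(T-\tau_q^+)=G_q(T)-1\quad(T\ge1).\tag{10}$$

**Lemma A.3 (The logarithmic Green function).** *Fix $q$ and $T\ge1$. Write $G=G_q(T)$, $\omega=\omega_q(T)$ and $\tilde\omega=\mathbb E_q\omega_q(T-\tau_q^+)$. Then:*

(a) $\dfrac\omega G[\mathbf A_T]_{kq}\le\Pi_{kq}(T)\le\min\Big\{\log(1+\theta[\mathbf A_T]_{kq}),\ \dfrac\omega G[\mathbf A_{2T}]_{kq}\Big\}$ *for all $k$.*

(b) $\Pi_{ql}(T)\le\omega$ *for all $l$.*

(c) $\theta e^{-\omega}\le\omega-\tilde\omega\le\omega/G\le\theta e^{-\omega/2}$.

(d) *If $T\ge2$, then* $\sum_l\Pi_{ql}(T)\le4K\tilde\omega$.

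*Proof.* The function $\varphi(x)=\log(1+\theta x)$ is concave and vanishes at $0$. Hence $\varphi(x)\ge x\omega/G$ on $[0,G]$. We call this the chord bound.

(a) The lower bound follows from the chord bound and (10). The first upper bound is Jensen's inequality. For the second, $\Pi_{kq}(T)\le\omega\,\mathbb P_k(\tau_q<T)$, while (10) gives $[\mathbf A_{2T}]_{kq}\ge G\,\mathbb P_k(\tau_q<T)$.

(b) Symmetry and (10) give $[\mathbf A_T]_{ql}=[\mathbf A_T]_{lq}\le G$. So $\Pi_{ql}(T)\le\varphi([\mathbf A_T]_{ql})\le\omega$.

(c) Jensen's inequality and (10) give $\tilde\omega\le\varphi(G-1)\le\omega-\varphi'(G)=\omega-\theta e^{-\omega}$. The chord bound gives $\tilde\omega\ge\omega(G-1)/G$. Finally, $\omega/G=\theta\omega/(e^\omega-1)\le\theta e^{-\omega/2}$, because $\omega\le2\sinh(\omega/2)$.

(d) The values of $G_l$ lie in $\{0\}\cup[1,\infty)$, where $\varphi(x)\le\varphi(1)x\le\omega x$. Thus $\Pi_{ql}(T)\le\omega[\mathbf A_T]_{ql}$. The rows of $\mathbf A_T$ sum to $T$, so together with (b) we get $\sum_l\Pi_{ql}(T)\le\omega\min\{K,T\}$. On the other hand, $G\ge1+(T-1)/K$, and therefore
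$$\frac{\tilde\omega}\omega\ge\frac{G-1}G\ge\frac{T-1}{K+T-1}\ge\frac{\min\{K,T\}}{4K}.\qquad∎$$

Part (b) is what removes the training horizon from our assumptions. It keeps the interference from other samples below a small fraction of the client's own margin scale at all times.

### A.4 Proof of Lemma 4.3

Write $u_a=\Psi_{q(a),a}$. Call a sample $a$ *active at time $t$* if $\langle\mathbf w^{(t)}_{q(a),y_a,r},\boldsymbol\xi_a\rangle>0$ for all $r\in\mathcal I_a$. We prove by induction on $T$ that every sample is active at all times $t\le TP$, and that
$$\tfrac1{100}\,\omega_{q(a)}(T)\le u_a[T]\le20\,\omega_{q(a)}(T).\tag{11}$$
The lemma then follows from Lemma A.2(b) and the definition of $\rho$.

We give the inductive step first and treat round $1$ in Step 5. Let $T\ge2$, assume the claim for all earlier rounds, and put $t_0=(T-1)P$. For a sample $a$ with owner $q$, take $\omega,\tilde\omega$ from Lemma A.3. Let $\tilde u$ and $u^\circ$ be the quantities of Lemma A.2 for the vector $(\Psi_{k,a})_k$. By Lemma A.2(b) and the induction hypothesis,
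$$\tilde\omega/100\le\tilde u\le20\tilde\omega.\tag{12}$$
Steps 1–3 prove the following by an inner induction on $t\in[t_0,TP]$:
$$\text{every sample }a\text{ is active at time }t\text{ and satisfies }u_a^{(t)}\le20\,\omega_{q(a)}(T).\tag{13}$$
It holds at $t=t_0$, since each $\omega_q$ is nondecreasing.

**Step 1: bound the margins.** Whenever the inequalities in (13) hold at time $t$, we have
$$\Psi^{(t)}_{q,b}\le20\,\Pi_{q,q(b)}(T)\le20\,\omega_q(T)\qquad\text{for all }q,b.\tag{14}$$
For $q(b)=q$, the first inequality is (13). For $q(b)\ne q$, the value $\Psi^{(t)}_{q,b}$ equals $\Psi_{q,b}[T-1]$ or $\Psi_{q,b}[T]$. Since $\tau_{q(b)}\ge1$, Lemma A.2(b) expresses both through rounds before $T$, where (11) applies. The second inequality is Lemma A.3(b).

If $a$ was active at all times before $t$, then (E1) and (E3) give $u_a^{(t)}/12\le U_q^{(t)}\le2u_a^{(t)}$. Combining this with (4), (9) and (14) yields
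$$\frac{u_a^{(t)}}{12}-1-\frac\omega4\le z_a^{(t)}\le2u_a^{(t)}+1+\frac\omega4.\tag{15}$$

**Step 2: bound the coefficient from above.** Let $t_0<t\le TP$, and suppose (13) holds at times $t_0,\dots,t-1$. By Lemma A.3(c), the steps of the round with $g_a^{(s)}\le e^{1-\omega}$ inject at most
$$\theta e^{1-\omega}\le3(\omega-\tilde\omega)$$
in total.

If $\omega\le1$, every step is of this kind. If $\omega>1$, every step $s<t$ with $u^\circ(s)\ge15\omega$ is of this kind. Indeed, $u_a^{(s)}\ge u^\circ(s)$ by Lemma A.2, so (15) gives $z_a^{(s)}\ge\omega-1$. The steps with $u^\circ(s)<15\omega$ form an initial segment. If it is nonempty, then $u^\circ\le15\omega+h\le16\omega$ at its end.

In both cases, (12) gives
$$u_a^{(t)}\le\max\{20\tilde\omega,16\omega\}+3(\omega-\tilde\omega)\le20\omega.$$

**Step 3: keep the filters active.** By Step 2, (14) holds at time $t$. Lemma A.3(d) then gives $\sum_b\Psi^{(t)}_{q,b}\le80n\tilde\omega$. For $r\in\mathcal I_a$, activity at earlier times gives $\rho^{(t)}_{q,y_a,r,a}=u_a^{(t)}\ge\tilde u\ge\tilde\omega/100$. The initial inner product is positive, so (8) and (4) imply
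$$\langle\mathbf w^{(t)}_{q,y_a,r},\boldsymbol\xi_a\rangle>\frac{\tilde\omega}{400}-80n\kappa\,\tilde\omega\ge0.$$
This closes the inner induction. In particular, (15) holds throughout the round.

**Step 4: bound the coefficient from below.** Suppose $u_a[T]<\omega/100$. Then at least $P/2$ steps $s$ of the round satisfy $u_a^{(s)}\le\omega/100+1$. For $P\ge2$, take all steps except the first and use Lemma A.2(a). For $P=1$, use Lemma A.2(d).

At these steps, (15) gives $z_a^{(s)}\le3+\omega/2$, and so $g_a^{(s)}\ge\frac12e^{-3-\omega/2}$. Since $4e^3<100$, (12) and Lemma A.3(c) yield
$$u_a[T]\ge\tilde u+\frac{\theta e^{-\omega/2}}{4e^3}\ge\frac{\tilde\omega}{100}+\frac{\omega-\tilde\omega}{100}=\frac\omega{100}.$$
This is a contradiction, and (11) follows.

**Step 5: the first round.** Let $P=1$. By (9), $|z_a^{(0)}|\le1$, so $u_a[1]\in[h/4,h]$. Also $\omega_q(1)=\log(1+h)\in[h/2,h]$, which gives (11). By (8), every sample is active at time $1$, because $h/16>\kappa\bar nh$. The claim is therefore proved for $P=1$ and every admissible $\mathbf M$, including $\mathbf M=\mathbf I$.

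Now let $P$ be arbitrary. Mixing fixes the shared initialization, so the first $P$ iterates coincide with those of the run with matrix $\mathbf I$ and period $1$. For that run, the claim at time $P$ gives activity up to time $P$, and it gives (11) with $\log(1+hP)$ in place of $\omega_{q(a)}(T)$. Since $\log(1+hP)=\log(1+\theta)$, this is exactly the claim for round $1$ of the original run. ∎

### A.5 Proof of Theorem 4.4

Fix $k$ and $T$, evaluate all coefficients at time $TP$, and write $F=F_{\mathbf W_k[T]}$ and $\Lambda=\Lambda_k(T)$. Put
$$B=\varsigma\bar n\widehat S_k(T),\qquad N^2=\frac{\bar n}d\widehat Q_k(T)+\beta^2.$$
Since $\beta^2=\bar n\nu/d$ and $\Lambda_0=\bar n\varsigma^2d$, we have $\Lambda=B^2/N^2$. Also $\Lambda\le\Lambda_0\chi_k\le d$ by (4).

**Step 1: the signal response.** Fix a test label $y$. If $r\in\mathcal J_{q,y}$, then (7) shows that $\langle\mathbf w^{(t)}_{q,y,r},y\boldsymbol\mu_q\rangle>0$ at all times. Hence $\gamma_{k,y,r,b}=\Psi_{k,b}$ for every sample $b$ of client $q$ with label $y$.

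By (7), training changes the contribution of each filter to $yF(y\boldsymbol\mu_k)$ by a nonnegative amount. For $j=y$ and $r\in\mathcal J_{k,y}$, this amount is exactly $\Gamma_{k,y,r}$. Therefore (E3), (E4) and Lemma 4.3 give
$$yF(y\boldsymbol\mu_k)\ge-\beta+\frac1m\sum_{r\in\mathcal J_{k,y}}\Gamma_{k,y,r}\ge-\beta+\varsigma\sum_qc_{kq}\cdot\frac18\cdot\frac{\bar n}3\cdot\frac{\Pi_{kq}(T)}{100}=\frac B{2400}-\beta.\tag{16}$$

**Step 2: the upper bound.** By (2), (6) and Lemma 4.3, every filter satisfies
$$\sigma_p^2\|\mathbf H(\mathbf w_{k,j,r}-\mathbf w^{(0)}_{j,r})\|^2\le\frac3d\sum_a\Psi_{k,a}^2\le CN^2.$$
With (5) and (E5), this gives $\|F(\boldsymbol\xi)\|_{L^p}\le C\sqrt p\,N$ for all integers $2\le p\le d$.

Suppose $\Lambda$ exceeds a large universal constant. Since $\beta\le N$, the right side of (16) is then at least $B/4800$. An error requires $|F(\boldsymbol\xi)|\ge B/4800$. Markov's inequality gives $\mathcal R_k\le(C_1p/\Lambda)^{p/2}$ for a universal $C_1\ge1$.

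The choice $p=\lfloor\Lambda/(e^2C_1)\rfloor$ lies in $[2,d]$ and gives $\mathcal R_k\le e^{-p}\le e^{-c\Lambda}$. For the remaining bounded values of $\Lambda$, we have $\mathcal R_k\le1\le2e^{-c\Lambda}$ after decreasing $c$.

**Step 3: the lower bound.** We use the odd-part method of Li et al. Since $\sigma(z)-\sigma(-z)=z$,
$$F(\boldsymbol\xi)-F(-\boldsymbol\xi)=\langle\mathbf v,\boldsymbol\xi\rangle,\qquad\mathbf v=\frac1m\sum_{j,r}j\mathbf H\mathbf w_{k,j,r}.$$
By the same identity, (7), (E4) and Lemma 4.3,
$$\Delta:=F(\boldsymbol\mu_k)-F(-\boldsymbol\mu_k)\le2\beta+\frac1m\sum_{j,r}\Gamma_{k,j,r}\le2\beta+40B.$$

If both $([\boldsymbol\mu_k,\boldsymbol\xi],+1)$ and $([-\boldsymbol\mu_k,-\boldsymbol\xi],-1)$ are classified correctly, then $\Delta+\langle\mathbf v,\boldsymbol\xi\rangle>0$. The law of $\boldsymbol\xi$ is symmetric, so
$$2\mathcal R_k\ge\mathbb P\{\Delta+\langle\mathbf v,\boldsymbol\xi\rangle\le0\}.\tag{17}$$

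By (2), $\mathbf v=\mathbf v^{(0)}+\mathbf v'$, where
$$\mathbf v'=\frac1{\sigma_p^2d}\sum_a\Big(\frac1m\sum_{j,r}\rho_{k,j,r,a}\Big)y_a\boldsymbol\xi_a\in\mathcal V.$$
By Lemma 4.3 and (E3), each bracket is at least $\Psi_{k,a}/3$. So (6) gives $\sigma_p^2\|\mathbf v'\|^2\ge c\bar n\widehat Q_k(T)/d$.

By (E6), $\sigma_p\|\mathbf v\|$ is at least $\beta/2$, and it is also at least $\sigma_p\|\mathbf v'\|-\beta/2$. Averaging these two bounds gives $\sigma_p\|\mathbf v\|\ge\sigma_p\|\mathbf v'\|/2$. Hence $\sigma_p\|\mathbf v\|\ge cN$.

Finally, $\langle\mathbf v,\boldsymbol\xi\rangle\sim\mathcal N(0,\sigma_p^2\|\mathbf v\|^2)$. Writing $\Phi$ for the standard normal distribution function, (17) yields
$$\mathcal R_k\ge\tfrac12\Phi\big(-C(1+\sqrt\Lambda)\big)\ge ce^{-C\Lambda}.\qquad∎$$

### A.6 Proof of Proposition 4.5

All three parts use Lemma A.3(a).

(a) If $\theta G_q\le1$, then $\omega_q/G_q\ge\theta/2$. So $\frac\theta2[\mathbf A_T]_{kq}\le\Pi_{kq}(T)\le\theta[\mathbf A_T]_{kq}$.

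(b) The spectral decomposition gives $|[\mathbf A_T]_{kq}-T/K|\le1/(1-\lambda_2)\le T/(2K)$ for all $k,q$. Hence
$$\tfrac13\log\Big(1+\frac{\theta T}{2K}\Big)\le\Pi_{kq}(T)\le\log\Big(1+\frac{3\theta T}{2K}\Big).$$
Both sides are of order $\log(1+\theta T/K)$.

(c) Let $\lambda$ be the common value of $\omega_q(T)/G_q(T)$. Then
$$\lambda S_k(T)\le\widehat S_k(T)\le\lambda S_k(2T),\qquad\lambda^2Q_k(T)\le\widehat Q_k(T)\le\lambda^2Q_k(2T).$$
Since $\mathbf A_{2T}=\mathbf A_T(\mathbf I+\mathbf M^T)$ and $\|\mathbf I+\mathbf M^T\|_2\le2$, we have $Q_k(2T)\le4Q_k(T)$. ∎

### A.7 Proof of Theorem 4.6

Fix $T$ and a sample $a$ with owner $q$. Write $\omega=\omega_q(T)$, $G=G_q(T)$, $D=1+\alpha\omega/2$ and $Z=U+V$. Note that $\alpha=80n\kappa$.

After the first step of a round, the coefficients do not decrease until the round ends. So Lemmas 4.3 and A.3(b) give $\Psi^{(t)}_{q,b}\le20\omega$ for all $b$ and all $t\le TP$. By (9), for these $t$,
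$$|z_a^{(t)}-Z_q^{(t)}|\le D,\qquad0\le V_q^{(t)}\le\alpha_q'\omega.\tag{18}$$
Both $U$ and $Z$ satisfy the recursion of Lemma A.2. The vector $U$ has the single source $q$. Since $a$ is always active, its injection lies in $[hg_a/12,\,2hg_a]$. The injection of $Z$ at $q$ is therefore at least $hg_a/12$.

**Upper bound on the loss.** If $\omega<1$, then $z_a[T]\ge-D\ge-2$, which suffices. Let $\omega\ge1$ and put $Z^*=\max\{0,\ \omega-\log\omega-D-8\}$. Since $\theta G=e^\omega-1\ge e^\omega/2$ and $e^5>96$,
$$\frac{Z^*}G\le\frac\theta{48}e^{-Z^*-D-3}.\tag{19}$$

We show by induction that $Z_q[T']\ge Z^*G_q(T')/G$ for all $T'\le T$. This is trivial for $T'\le0$, and it is clear if $Z_q[T']\ge Z^*$.

Otherwise, at least $P/2$ steps $s$ of round $T'$ have $Z_q^{(s)}\le Z^*+3$. For $P\ge2$, this follows from Lemma A.2(a). For $P=1$, apply Lemma A.2(d) to each coefficient in $Z$, whose weights sum to at most $2+\bar n\chi_q\varsigma\le3$.

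At these steps, (18) gives $g_a^{(s)}\ge\frac12e^{-Z^*-D-3}$. By (19), the round injects at least $Z^*/G$ at $q$. Lemma A.2(a), the induction hypothesis and (10) give
$$Z_q[T']\ge\frac{Z^*}G\big(G_q(T')-1\big)+\frac{Z^*}G,$$
which completes the induction.

Taking $T'=T$ yields $z_a[T]\ge Z^*-D\ge(1-\alpha)\omega-\log\omega-10$. The upper bound follows from $\ell(z)\le e^{-z}$.

**Lower bound on the loss.** By (18), the injection of $U$ satisfies $\iota^{(s)}\le\min\{2,\ 2he^{D-U_q^{(s)}}\}$. Consider a round $T'\le T$. By Lemma A.2, $U^\circ(s)\le U_q^{(s)}$. Since $e^x-1\le4x$ on $[0,2]$,
$$e^{U^\circ(s+1)}-e^{U^\circ(s)}\le4\iota^{(s)}e^{U^\circ(s)}\le8he^D.$$
Sum over the round, and apply Lemma A.2(b) and Jensen's inequality. With $Y[T']=e^{U_q[T']}-1$, this gives
$$Y[T']\le\mathbb E_qY[T'-\tau_q^+]+8\theta e^D.$$
By induction and (10), $Y[T]\le8\theta e^DG$. Thus $U_q[T]\le\omega+D+3$, and (18) gives $z_a[T]\le(1+\alpha+\alpha_q')\omega+5$. The lower bound follows because $\ell$ is decreasing and $\ell(x)\ge e^{-x}/2$ for $x\ge0$.

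**Fitting time.** Suppose $TP\ge C'K\log(2/\epsilon)/(h\epsilon)$. Since $G\ge T/K$, we have $\omega\ge\omega_*$, where $e^{\omega_*}=C'\log(2/\epsilon)/\epsilon$. The function $(1+x)e^{-(1-\alpha)x}$ decreases for $x\ge1$. Also $\omega_*\le\log C'+2\log(2/\epsilon)$, so $e^{\alpha\omega_*}\le e^2\sqrt{C'}$. The loss is therefore at most
$$C\,\frac{1+\log C'+2\log(2/\epsilon)}{\sqrt{C'}\,\log(2/\epsilon)}\,\epsilon.$$
This is at most $\epsilon$ for a large universal $C'$. ∎

## B Proofs for the Examples

*Proof of Proposition 5.1.* Let $v$ be the neighbor of $k$, and call the other $K-2$ clients ordinary. The nonzero eigenvalues of $\mathcal L$ are:

- $1$, with eigenvector equal to $K-2$ at $k$, $0$ at $v$, and $-1$ at the ordinary clients;
- $K$, with eigenvector equal to $K-1$ at $v$ and $-1$ elsewhere;
- $K-1$, with eigenvectors supported on the ordinary clients and summing to zero.

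The maximum degree is $K-1$ and $h\le1$, so $\mathbf M$ satisfies Assumption 3.1. Let $\mathbf E_\lambda$ be the spectral projectors of $\mathcal L$. Summing geometric series gives
$$h\mathbf A_T=\frac{hT}K\mathbf 1\mathbf 1^\top+\sum_{\lambda\in\{1,K-1,K\}}\frac K\lambda\Big(1-\big(1-h\lambda/K\big)^T\Big)\mathbf E_\lambda.$$
Let $K\to\infty$. Uniformly in $h\le1$, the coefficient of $\mathbf E_1$ is $(1-e^{-1}+o(1))K$, and the other three coefficients are $1+o(1)$. Reading off entries gives
$$hG_k(T)=(1-e^{-1}+o(1))K,\qquad h[\mathbf A_T]_{kv}=1+o(1),\qquad h[\mathbf A_T]_{kq}=e^{-1}+o(1)$$
for ordinary $q$. It also gives $hG_q(T)\le3$ for all $q\ne k$.

Hence $hS_k\asymp K$ and $h^2Q_k\asymp K^2$ in both cases, so $S_k^2/Q_k\asymp1$. By Lemma A.3(a), $\Pi_{kq}\asymp1$ for $q\ne k$, while $\Pi_{kk}=\omega_k\asymp\log K$. Thus $\widehat Q_k+\nu\asymp K$. Finally, $\widehat S_k\asymp K$ in case (i) and $\widehat S_k\asymp\log K$ in case (ii). ∎

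*Proof of Proposition 5.2.* For the lazy ring,
$$[\mathbf M^s]_{kq}=\sum_{x\equiv q-k\ (\mathrm{mod}\ K)}4^{-s}\binom{2s}{s+x}.$$
The summand is unimodal in $x$ and sums to $1$ over $\mathbb Z$. By Stirling's formula it is at most $C/\sqrt{s+1}$, and it is at least $c/\sqrt{s+1}$ when $|x|\le\sqrt s$. Therefore
$$[\mathbf M^s]_{kq}\le C\Big(\frac1{\sqrt{s+1}}+\frac1K\Big),$$
with a lower bound of the same order when $\mathrm{dist}(k,q)^2\le s$.

Put $R=\min\{\sqrt T,K\}$. Summing over $s<T$ gives $[\mathbf A_T]_{kq}\le CT/R$ for all $q$. It also gives $[\mathbf A_T]_{kq}\ge cT/R$ when $\mathrm{dist}(k,q)^2\le(T-1)/2$. In particular, $G_q(T)\ge c\sqrt T$.

This distance condition holds for at least $cR$ clients, and at least $c\min\{\chi,R\}$ of them lie in the arc. The rows of $\mathbf A_T$ sum to $T$, so
$$Q_k(T)\asymp T^2/R,\qquad S_k(T)\asymp(T/R)\min\{\chi,R\}\asymp S_k(2T).$$
Since $\widehat Q_k(T)\ge\log^2(1+\theta)\ge\nu$, Proposition 4.5(c) yields $\Lambda_k(T)\asymp\Lambda_0\min\{\chi,R\}^2/R$, which is the stated formula. ∎
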